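# Random Chord Algorithms Which Minimize Error in an Arbitrary Norm, and Coordinate Descent without Smoothness or Separability

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Fix a real $m\times n$ matrix $A$ of rank $n$, a vector $b\in\mathbb R^m$ outside its range, and a norm $\|\cdot\|$ on $\mathbb R^m$. Problem (P) asks for a minimizer of

$$f(x)=\|b-Ax\|.\tag{1.1}$$

Sreedharan [18] attacked (P) with least-squares computations and scalar equations. His algorithms draw a chord of a level set from the current point and stop part of the way along it. They carry only one point from step to step, and the error always decreases. He proved convergence, without a rate, for smooth strictly convex norms. This leaves out the $l^1$ and Chebyshev problems.

The difficulty is common to descent methods of this simple kind, which can stall where $f$ has a corner. For the gradient method see Wolfe [21] and Asl and Overton [1]. Coordinate descent can even stall at a point where no coordinate move helps, and its theory accordingly assumes that the nonsmooth part of $f$ is separable [16, 20]. Descent along random lines has polynomial bounds for elliptical and for smooth convex problems [19, 22], while direct search has asymptotic guarantees for Lipschitz functions [2]. The usual remedies combine many gradients to find each direction [5, 21, 23], or give up descent [10, 14, 17].

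We show that neither remedy is needed for a polynomial bound. Given a unit descent direction $v$ at $x$ and a small $c>0$, follow a chord of slope $-c$ of the *graph* of $f$ to its far end. That is, solve

$$f(x+tv)=f(x)-ct,\qquad t>0.\tag{1.2}$$

The direction is drawn with probability proportional to the rate at which $f$ falls along it. Algorithm 3.1 draws it from the Euclidean sphere, using two directional derivatives. Algorithm 3.2 draws it from the coordinate directions, using the gradient. Neither algorithm ever increases $f$ or stores earlier points or gradients.

Suppose that the starting point is uniformly distributed in a ball of radius $r$, that (1.2) is solved exactly, and that $c$ is suitably chosen in terms of the constants below. We prove the following.

(i) Let $f$ be convex and $L$-Lipschitz on a level set which contains the starting ball and lies within distance $R$ of a minimizer. Then, with probability at least $1-e^{-n}$, the error $f-\min f$ is at most $\varepsilon$ after

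$$O\!\left(n\,\frac{L^2R^2}{\varepsilon^2}\,\log\frac{2LR^2}{\varepsilon r}\right)\tag{1.3}$$

steps. Distances are Euclidean for Algorithm 3.1 and in the maximum norm for Algorithm 3.2. This covers (P) in every norm.

(ii) For (P) in a polyhedral norm, both algorithms converge geometrically with probability one.

(iii) Let $f$ be merely $L$-Lipschitz, with $f-\inf f\le\Delta_0$ on the starting ball. Then, with high probability, one of the first $O(nL^2\Delta_0\delta^{-1}\varepsilon^{-3})$ iterates is $(\delta,\varepsilon)$-stationary in the sense of Goldstein [8]. The count also has an additive term, of order $nL^2\varepsilon^{-2}$ times a logarithm.

Up to logarithms, the Euclidean step counts in (i) and (iii) are those of the two-point methods of Shamir [17] and of Kornowski and Shamir [10], which are not descent methods. We know of no earlier polynomial bound, for general nonsmooth convex functions, for a method that keeps only its current point and makes one descent search per step. In the convex case we also give a choice of slopes that needs no constants, and we replace the exact solution of (1.2) by a finite search.

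Several ideas are borrowed. The direction in Algorithm 3.1 is a random subspace gradient, as in [11]. Its distribution is the cosine law of stochastic billiards, whose invariant measure is classical; see [4], and [6] for mixing bounds under a curvature hypothesis. The benefit of long steps with a small slope was seen in [1] for one family of functions. The proof of Theorem 4.1 adapts the forward and backward estimates of Lyons and Zheng [12] and Peyre [15]. The proof of Theorem 2.4 uses Ball's duality between extension problems and reversible Markov chains [3], with the martingale argument of [13].

We write $(\cdot\mid\cdot)$ for the standard inner product, and $u^\pm=\max(\pm u,0)$. From now on $f:\mathbb R^n\to\mathbb R$ is any locally Lipschitz function that is bounded below. We put $g(x)=\nabla f(x)$ where the gradient exists, and $g(x)=0$ on the remaining null set. The two algorithms are treated together by means of the following notation.

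| | Algorithm 3.1 | Algorithm 3.2 |
|---|---|---|
| probability measure $\mu$ | uniform on the Euclidean unit sphere | uniform on $\pm e_1,\dots,\pm e_n$ |
| norm $\lvert\cdot\rvert$ on $\mathbb R^n$ | $l^2$ | $l^\infty$ |
| dual norm $\lvert\cdot\rvert'$ | $l^2$ | $l^1$ |
| constant $\nu$ | $\sqrt n$ | $1$ |

In both cases $\mu$ is symmetric, and $|v|=|v|'=\|v\|_2=1$ on its support.

## 2.

This section contains the facts about chords and directions on which the analysis rests. For $c>0$ and a unit vector $v$, put

$$\varphi(x,v)=(g(x)\mid v)+c .$$

If $\varphi(x,v)<0$, then (1.2) has a least positive root, because $f$ is bounded below. We call it $t(x,v)$. For convex $f$ it is the only positive root.

**2.1. LEMMA.** *For every unit vector $v$ and every Borel function $h\ge0$,*

$$\int h\big(x+t(x,v)v\big)\,\varphi^-(x,v)\,dx\le\int h(x)\,\varphi^+(x,v)\,dx.\tag{2.1.1}$$

*Proof.* By Fubini's theorem we may work on a line $z+\tau v$ at almost every point of which $f$ is differentiable. Put $\psi(\tau)=f(z+\tau v)+c\tau$, so that $\psi'=\varphi$ almost everywhere on the line. The area formula [7] states that

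$$\int k(\tau)\,|\psi'(\tau)|\,d\tau=\int\sum_{\psi(\tau)=y}k(\tau)\,dy\tag{2.1.2}$$

for Borel $k\ge0$. In particular, for almost every $y$, the derivative $\psi'$ exists and is nonzero at all points of $\psi^{-1}(y)$.

Fix such a $y$. If $\psi(\tau)=y$ and $\psi'(\tau)<0$, the chord from $\tau$ ends at the next point $\tilde\tau$ of $\psi^{-1}(y)$. Since $\psi<y$ between the two points, $\psi'(\tilde\tau)>0$. Also $\tau$ is the last point of $\psi^{-1}(y)$ before $\tilde\tau$, so the map $\tau\mapsto\tilde\tau$ is injective. Now apply (2.1.2) to both sides of (2.1.1). Every term of the sum on the left occurs in the sum on the right. Q.E.D.

For $g,w\in\mathbb R^n$ define

$$Z(g)=\int(g\mid v)^+\,d\mu,\qquad J(g,w)=\int(g\mid v)^+\big(1-e^{-(w\mid v)}\big)\,d\mu .$$

**2.2. LEMMA.** *We have*

$$\frac{\nu|g|'}{4n}\le Z(g)\le\frac{\nu|g|'}{2n}.\tag{2.2.1}$$

*If $w=\nu\theta X$, where $0\le\theta\le1$, $|X|\le1$ and $(g\mid X)\ge0$, then*

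$$\int e^{-(w\mid v)}d\mu\le2,\qquad J(g,w)\ge\frac{\nu}{2n}\big[\theta(g\mid X)-2\theta^2|g|'\big].\tag{2.2.2}$$

*Proof.* For the coordinate directions $Z(g)=\|g\|_1/2n$, and the first integral in (2.2.2) is at most $\cosh1$. Moreover,

$$2nJ(g,w)=\sum_i|g_i|\big(1-e^{-\theta X_i\operatorname{sgn}g_i}\big)\ge\theta(g\mid X)-\theta^2\|g\|_1,$$

because $1-e^{-u}\ge u-u^2$ for $|u|\le1$.

For the sphere, write a standard Gaussian vector as $G=\|G\|_2v$, with independent factors. This shows that $\sqrt{2/\pi}\le\sqrt n\int|v_1|\,d\mu\le1$, which gives (2.2.1). By Jensen's inequality it also shows that the even moments of $(w\mid v)$ are at most those of $\theta G_1$. Comparing power series, we obtain $\int e^{-(w\mid v)}d\mu\le e^{1/2}$ and

$$\int\big(\cosh(w\mid v)-1\big)^2d\mu\le\tfrac12e^{2\theta^2}-2e^{\theta^2/2}+\tfrac32\le2\theta^4.\tag{2.2.3}$$

For the last inequality, note that the middle expression has nonnegative Taylor coefficients, begins with a term in $\theta^4$, and is less than $2$ at $\theta=1$.

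By symmetry,

$$2J(g,w)=\int(g\mid v)\sinh(w\mid v)\,d\mu-\int|(g\mid v)|\big(\cosh(w\mid v)-1\big)\,d\mu .$$

Only the component of $g$ along $w$ contributes to the first integral. Since $u\sinh u\ge u^2$, that integral is at least $(g\mid w)/n$. By (2.2.3) and the Schwarz inequality, the second is at most $\sqrt2\,\theta^2\|g\|_2/\sqrt n$. Q.E.D.

**2.3. LEMMA.** *Let $g\neq0$, let $\xi_1,\xi_2$ be independent standard Gaussian vectors, and put $d=(g\mid\xi_1)\xi_1+(g\mid\xi_2)\xi_2$. Then $v=-d/\|d\|_2$ has density $(g\mid v)^-/Z(g)$ with respect to the uniform measure on the sphere.*

*Proof.* We may take $g=e_1$. Let $a_1,a_2$ be the first coordinates of $\xi_1,\xi_2$, and put $a=(a_1^2+a_2^2)^{1/2}$. The first coordinate of $d/a$ is $a$, which has density $ae^{-a^2/2}$. Given $a_1$ and $a_2$, the other coordinates are independent standard Gaussians. Thus $d/a$ has density proportional to $y_1^+e^{-\|y\|_2^2/2}$, and the claim follows in polar coordinates. Q.E.D.

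The next result is needed only for nonconvex $f$. Its constants do not depend on $n$.

**2.4. THEOREM.** *Let $\Omega\subset\mathbb R^n$ be a Borel set. Suppose that, for each $x\in\Omega$, every convex combination of the vectors $g(y)$ with $y\in\Omega$ and $\|y-x\|_2<\delta$ has Euclidean norm at least $\varepsilon$. Then there is a map $X:\Omega\to\mathbb R^n$ such that, for all $x,y\in\Omega$,*

$$\|X(x)\|_2\le1,\qquad(g(x)\mid X(x))\ge\tfrac34\varepsilon,\qquad(X(x)-X(y)\mid x-y)\le\frac{10}{\delta}\|x-y\|_2^2.\tag{2.4.1}$$

*It is continuous after a Borel null set is removed from $\Omega$.*

*Proof.* The conditions are closed in a product of unit balls. By compactness it suffices to satisfy them on a finite set $\{z_i\}\subset\Omega$. Write $g_i=g(z_i)$, and suppose that this cannot be done. By strict separation there are $p_i\ge0$ and $\lambda_{ij}=\lambda_{ji}\ge0$ such that

$$\sum_ip_i\big[(g_i\mid X_i)-\tfrac34\varepsilon\big]+\frac12\sum_{i,j}\lambda_{ij}\Big[\frac{10}\delta\|z_i-z_j\|_2^2-(X_i-X_j\mid z_i-z_j)\Big]<0$$

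whenever all $\|X_i\|_2\le1$. Put $d_i=\sum_j\lambda_{ij}(z_i-z_j)$ and $H=\sum_{i,j}\lambda_{ij}\|z_i-z_j\|_2^2$. Maximizing over the $X_i$ gives

$$\sum_i\|p_ig_i-d_i\|_2+\frac{5H}{\delta}<\frac34\varepsilon\sum_ip_i.\tag{2.4.2}$$

Since the inequality is strict, we may assume that all $p_i>0$, and then that $\sum p_i=1$. Also $H>0$, for otherwise all $d_i=0$, while $\|g_i\|_2\ge\varepsilon$.

Let $\zeta_t$ be the Markov chain that jumps from $z_i$ to $z_j$ at rate $\lambda_{ij}/p_i$ and starts with distribution $(p_i)$. It is stationary and reversible. Put $a(z_i)=d_i/p_i$ and $T=\delta^2/25H$. Then

$$M_t=\zeta_t-\zeta_0+\int_0^ta(\zeta_u)\,du$$

is a martingale with $\mathbb E\|M_T\|_2^2=TH=\delta^2/25$. The martingale $\hat M$ formed in the same way from the path reversed on $[0,T]$ has the same law. Except at jump times,

$$2(\zeta_t-\zeta_0)=M_t-\hat M_T+\hat M_{T-t},\qquad2\int_0^Ta(\zeta_u)\,du=M_T+\hat M_T.$$

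By Doob's inequality, the $L^2$-norm of $\sup_t\|\zeta_t-\zeta_0\|_2$ is at most $\frac12(2+1+2)\delta/5=\delta/2$. Hence this supremum is less than $\delta$ with probability at least $\frac34$. The hypothesis now gives

$$\frac34\varepsilon\le\mathbb E\Big\|\frac1T\int_0^Tg(\zeta_u)\,du\Big\|_2\le\sum_i\|p_ig_i-d_i\|_2+\frac{\delta}{5T}.$$

As $\delta/5T=5H/\delta$, this contradicts (2.4.2). So $X$ exists.

The map $Y(x)=(10/\delta)x-X(x)$ is monotone and locally bounded, and the closure $\Gamma$ of its graph is again monotone. Let $E_i$ be the $F_\sigma$ set of points over which $\Gamma$ has two values with different $i$th coordinates. By monotonicity, $E_i$ meets each line parallel to $e_i$ in a countable set, so it is null. Off $\bigcup E_i$ the map $Y$ is continuous on $\Omega$, and so is $X$. Q.E.D.

## 3.

We now state the algorithms. Each takes a random starting point $x_0$ having a density, and a sequence of slopes $c_k>0$. The slopes are fixed in advance, or are drawn independently of all other random choices.

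**3.1. ALGORITHM.** *Step* 1. If $g(x_k)=0$, let $x_{k+1}=x_k$ and go to Step 5.

*Step* 2. Draw independent standard Gaussian vectors $\xi_1,\xi_2$ and put

$$d=(g(x_k)\mid\xi_1)\xi_1+(g(x_k)\mid\xi_2)\xi_2,\qquad v=-d/\|d\|_2 .$$

*Step* 3. Put $\sigma=-(g(x_k)\mid v)$. With probability $\min(1,c_k/\sigma)$, let $x_{k+1}=x_k$ and go to Step 5.

*Step* 4. Find the least $t>0$ with $f(x_k+tv)=f(x_k)-c_kt$, and let $x_{k+1}=x_k+tv$.

*Step* 5. Increase $k$ by one and return to Step 1.

**3.2. ALGORITHM.** Proceed as in Algorithm 3.1, with the following in place of Step 2.

*Step* 2. Draw an index $i$ with probability $|g_i(x_k)|/\|g(x_k)\|_1$, and put $v=-\operatorname{sgn}(g_i(x_k))\,e_i$.

Iterations that make no move are included in all our counts. We write $v_k=v$ if a move is made, and $v_k=0$ otherwise. In either case

$$f(x_k)-f(x_{k+1})=c_k\|x_{k+1}-x_k\|_2.\tag{3.2.1}$$

Abbreviate $Z(g(x))$ to $Z(x)$. In both algorithms the direction in Step 2 has density $(g(x)\mid v)^-/Z(x)$ with respect to $\mu$; for the first this is Lemma 2.3. After Step 3, therefore, moves from $x$ have direction density $\varphi^-(x,v)/Z(x)$, where $c=c_k$. No move is made with probability $I(x)/Z(x)$, where

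$$0\le I(x)=Z(x)-\int\varphi^-(x,v)\,d\mu\le c.\tag{3.2.2}$$

Taking for $h$ in Lemma 2.1 the indicator of a null set, we see that every $x_k$ has a density. Thus $f$ is almost surely differentiable at all the iterates, and null sets can be ignored.

## 4.

All our bounds come from one estimate, which limits the time that the iterates can spend in a region having a field of directions of ascent. Given $0<\gamma\le L$, we put

$$\kappa=\frac L\gamma,\qquad\bar c=\frac{\nu\gamma}{96\,n\kappa}.$$

**4.1. THEOREM.** *Let $\Omega$ be a Borel set of finite volume, and let $X$ be a Borel vector field with*

$$|X|\le1,\qquad(g\mid X)\ge\gamma,\qquad|g|'\le L\qquad\text{on }\Omega.$$

*Suppose that the density of $x_0$ is at most $B$ on $\Omega$, and put $V=B\operatorname{vol}\Omega$. Run either algorithm with all $c_k\le\bar c$. Then, for every real $T$, the probability that*

$$x_0,\dots,x_N\in\Omega\qquad\text{and}\qquad\sum_{k<N}\big(X(x_{k+1})-X(x_k)\mid v_k\big)\le T\tag{4.1.1}$$

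*is at most*

$$(2\kappa V)^{1/2}\exp\Big(\frac{\nu T}{8\kappa}-\frac N{16\kappa^2}\Big).\tag{4.1.2}$$

*Proof.* By conditioning, we may suppose that the $c_k$ are not random. Put $\theta=1/4\kappa$ and $w=\nu\theta X$, and write $J(x)=J(g(x),w(x))$. On $\Omega$, Lemma 2.2 gives $J\ge\nu L\theta^2/n$. Since $3\bar c=\nu L\theta^2/2n$, it follows from (2.2.1) that

$$Z-J+3c_k\le(1-\theta^2)Z\qquad\text{on }\Omega.\tag{4.1.3}$$

Let $\chi_k$ be the indicator of the event $x_0,\dots,x_k\in\Omega$, and put

$$F_k=\chi_k\exp\sum_{j<k}(w(x_j)\mid v_j),\qquad G_k=\chi_k\exp\Big(-\sum_{j<k}(w(x_{j+1})\mid v_j)\Big).$$

Thus $F_k$ tests each direction at the beginning of its chord, and $G_k$ tests it at the end.

For $x\in\Omega$, the inequality $\varphi^-\le(g\mid v)^-$, the symmetry of $\mu$ and (3.2.2) give

$$\mathbb E\big[e^{(w(x_k)\mid v_k)}\,\big|\,x_k=x\big]=\frac{I+\int\varphi^-e^{(w\mid v)}d\mu}{Z}\le\frac{c_k+Z-J}{Z}\le1-\theta^2.$$

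By the Markov property,

$$\mathbb EF_N\le(1-\theta^2)^N.\tag{4.1.4}$$

Next let $K=B/\inf_\Omega Z$. We claim that, for every Borel $h\ge0$ vanishing off $\Omega$,

$$\mathbb E[G_kh(x_k)]\le K(1-\theta^2)^k\int hZ\,dx.\tag{4.1.5}$$

This is clear for $k=0$. Assume it for $k$, and write $\tilde x=x+t(x,v)v$. Conditioning on the first $k$ steps, we get

$$\mathbb E[G_{k+1}h(x_{k+1})]\le K(1-\theta^2)^k\int_\Omega\Big[I(x)h(x)+\int\varphi^-(x,v)\,h(\tilde x)\,e^{-(w(\tilde x)\mid v)}d\mu\Big]dx.$$

For each fixed $v$, apply Lemma 2.1 to the function $he^{-(w\mid v)}$. The integral over $\Omega$ is then seen to be at most

$$\int h(x)\Big[I(x)+\int\varphi^+(x,v)\,e^{-(w(x)\mid v)}d\mu\Big]dx.\tag{4.1.6}$$

Now $\varphi^+\le(g\mid v)^++c_k$. By (3.2.2) and (2.2.2), the bracket in (4.1.6) is at most $Z-J+3c_k$. So (4.1.3) completes the induction.

On $\Omega$ we have $\gamma\le|g|'\le L$, and hence $\sup Z/\inf Z\le2\kappa$ by (2.2.1). Taking for $h$ the indicator of $\Omega$, we obtain

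$$\mathbb EG_N\le2\kappa V(1-\theta^2)^N.\tag{4.1.7}$$

On the event (4.1.1), $(F_NG_N)^{1/2}\ge e^{-\nu\theta T/2}$. The probability of that event is therefore at most $e^{\nu\theta T/2}(\mathbb EF_N\,\mathbb EG_N)^{1/2}$. Now use (4.1.4) and (4.1.7). Q.E.D.

**4.2. THEOREM.** *Let $f$ be convex with bounded level sets, and put $\Delta=f-\min f$. Let $x_0$ be uniformly distributed in a ball contained in $S=\{\Delta\le\Delta_0\}$, and let $V$ be the ratio of the volume of $S$ to that of the ball. Let $\pi$ be the Euclidean projection onto some nonempty closed convex set of minimizers. Suppose that $0<\varepsilon\le\Delta_0$, that $|g|'\le L$ on $S$, and that*

$$\gamma\,|x-\pi x|\le\Delta(x)\qquad\text{whenever }\varepsilon<\Delta(x)\le\Delta_0.\tag{4.2.1}$$

*Then either algorithm, run with $\bar c/2\le c_k\le\bar c$, satisfies*

$$\Pr\{\Delta(x_N)>\varepsilon\}\le(2\kappa V)^{1/2}\Big(\frac{\Delta_0}{\varepsilon}\Big)^{25n}\exp\Big(-\frac N{16\kappa^2}\Big).\tag{4.2.2}$$

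*Proof.* Let $\Omega$ be the set of points of differentiability at which $\varepsilon<\Delta\le\Delta_0$, and put

$$X(x)=\frac{\gamma\,(x-\pi x)}{\Delta(x)}.$$

Then $|X|\le1$ by (4.2.1), and $(g\mid X)\ge\gamma$ by convexity. For a move from $x$ to $\tilde x=x+tv$, with both points in $\Omega$,

$$X(\tilde x)-X(x)=\gamma\,\frac{(\tilde x-\pi\tilde x)-(x-\pi x)}{\Delta(x)}+\frac{\Delta(x)-\Delta(\tilde x)}{\Delta(x)}\,X(\tilde x).$$

The projection is monotone, so $(\pi\tilde x-\pi x\mid v)\ge0$. Also $c_kt=\Delta(x)-\Delta(\tilde x)$. Therefore

$$(X(\tilde x)-X(x)\mid v)\le\Big(\frac\gamma{c_k}+1\Big)\frac{\Delta(x)-\Delta(\tilde x)}{\Delta(x)}\le\Big(\frac\gamma{c_k}+1\Big)\log\frac{\Delta(x)}{\Delta(\tilde x)}.\tag{4.2.3}$$

Since $f$ never increases, $\Delta(x_N)>\varepsilon$ almost surely implies that $x_0,\dots,x_N\in\Omega$. We have $\gamma/c_k+1\le193n\kappa/\nu$. Summing (4.2.3), we find that (4.1.1) then holds with $T=(193n\kappa/\nu)\log(\Delta_0/\varepsilon)$. Theorem 4.1 gives (4.2.2). Q.E.D.

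**4.3. COROLLARY.** *Let $f$, $x_0$, $S$ and $L$ be as in Theorem 4.2, and let $\bar c/2\le c_k\le\bar c$.*

(a) *Suppose that, in the norm $|\cdot|$, the starting ball has radius $r$ and $S$ lies within distance $R$ of a minimizer. For $0<\varepsilon\le\Delta_0$ take $\gamma=\varepsilon/R$, so that $\kappa=LR/\varepsilon$. Then $\Delta(x_N)\le\varepsilon$ with probability at least $1-p$ as soon as*

$$N\ge16\kappa^2\Big(26\,n\log\frac{2\kappa R}{r}+\log\frac1p\Big).$$

(b) *Suppose that $\gamma|x-\pi x|\le\Delta(x)$ on all of $S$. Then, almost surely,*

$$\Delta(x_N)\le\Delta_0\exp\Big(-\frac{N}{800\,n\kappa^2}\Big)\qquad\text{for all large }N,\tag{4.3.1}$$

*and $x_N$ converges to a minimizer at the same geometric rate. Such a $\gamma$ exists for problem (P) in every polyhedral norm, in particular in $l^1$ and $l^\infty$.*

*Proof.* For (a), let $\pi$ map every point to the given minimizer. Then (4.2.1) holds, $V\le(R/r)^n$, and $\Delta_0\le LR$.

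For (b), take for $\varepsilon$ in (4.2.2) the right side of (4.3.1). The resulting probabilities are $O(e^{-N/32\kappa^2})$, so the Borel–Cantelli lemma applies. By (3.2.1), the path after $x_N$ has length at most $2\Delta(x_N)/\bar c$. The last assertion follows from Hoffman's theorem [9]: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Q.E.D.

For problem (P) the slope can be chosen from the norm and the dimension alone. One orthogonal factorization, as used in least squares, lets us assume that the columns of $A$ are orthonormal. Let $\hat x$ be the least-squares solution, $s=b-A\hat x$, and $\rho=\min f$.

**4.4. COROLLARY.** *Let $A$ have orthonormal columns, let $\|\cdot\|$ be any norm with $\alpha\|y\|_2\le\|y\|\le\beta\|y\|_2$, and put $D=\beta/\alpha$. Let $0<\varepsilon\le1$. Start Algorithm 3.1 uniformly in the Euclidean ball of radius $\|s\|/\beta$ about $\hat x$, and take $c_k=\varepsilon^2\alpha/(864D\sqrt n)$. Then*

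$$\Pr\{\|b-Ax_N\|>(1+\varepsilon)\rho\}\le\Big(\frac{2D}\varepsilon\Big)^{27n}\exp\Big(-\frac{N\varepsilon^2}{144D^2}\Big).$$

*Proof.* We may take $L=\beta$ and $S=\{f\le2\|s\|\}$. Since $\rho\le\|s\|\le D\rho$, we have $\rho\le\Delta_0\le2D\rho$. On $S$,

$$\|x-\hat x\|_2\le\|b-Ax\|_2\le2\|s\|/\alpha,$$

so $V\le(2D)^n$. If $z$ is a minimizer and $\Delta(x)>\varepsilon\rho$, then

$$\alpha\|x-z\|_2\le f(x)+f(z)=\Delta(x)+2\rho\le3\Delta(x)/\varepsilon.$$

Apply Theorem 4.2 with accuracy $\varepsilon\rho$ and $\gamma=\varepsilon\alpha/3$, so that $\kappa=3D/\varepsilon$. Q.E.D.

For convergence alone, no constants need be known.

**4.5. THEOREM.** *Let $f$ be convex with bounded level sets, and let $x_0$ be uniformly distributed in a ball. Fix positive slopes with $c_k\to0$ and $kc_k\to\infty$. Then, for either algorithm, $f(x_k)$ decreases to $\min f$ almost surely.*

*Proof.* Fix a small $\varepsilon>0$. Choose $\gamma$ and $\pi$ as in Corollary 4.3(a), and $\Omega$ and $X$ as in the proof of Theorem 4.2. Choose $j$ such that $c_k\le\bar c$ for $k\ge j$.

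Repeat the induction (4.1.5) with $w=0$. The bracket in (4.1.6) is then at most $Z+3c_k$, and $Z$ is bounded above and away from zero on $\Omega$. Also, $x_j\in\Omega$ almost surely implies that the earlier iterates lie in $\Omega$. Hence $x_j$ has a bounded density on $\Omega$.

Apply Theorem 4.1 to $x_j,\dots,x_N$. By (4.2.3) we may take

$$T=\Big(1+\frac{\gamma}{\min_{k<N}c_k}\Big)\log\frac{\Delta_0}{\varepsilon}=o(N).$$

Thus $\Pr\{\Delta(x_N)>\varepsilon\}\to0$. Monotonicity gives almost sure convergence. Q.E.D.

We now drop convexity. Call $x$ *$(\delta,\varepsilon)$-stationary* if some convex combination of gradients of $f$, taken at points of differentiability $y$ with $\|y-x\|_2<\delta$, has Euclidean norm less than $\varepsilon$. Such points form an open set.

**4.6. THEOREM.** *Let $f$ be Lipschitz and bounded below, with $|g|'\le L$ everywhere. Let $x_0$ be uniformly distributed in a Euclidean ball of radius $r$ on which $f-\inf f\le\Delta_0$. Given $\delta>0$ and $0<\varepsilon\le L$, put $\gamma=3\varepsilon/4$ and run either algorithm with $\bar c/2\le c_k\le\bar c$. Then the probability that none of $x_0,\dots,x_N$ is $(\delta,\varepsilon)$-stationary is at most*

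$$(2\kappa)^{1/2}\Big(1+\frac{2\Delta_0}{\bar c\,r}\Big)^{n/2}\exp\Big(\frac{320\,n\Delta_0}{\delta\varepsilon}-\frac N{16\kappa^2}\Big).$$

*Proof.* By (3.2.1), the whole path has length at most $\ell=2\Delta_0/\bar c$. It therefore stays in the ball of radius $r+\ell$ concentric with the starting ball. Let $\Omega$ consist of the points of differentiability in this larger ball that are not $(\delta,\varepsilon)$-stationary. Then $V\le(1+\ell/r)^n$.

After a null set is removed from $\Omega$, Theorem 2.4 supplies a Borel field $X$ with $|X|\le\|X\|_2\le1$ and $(g\mid X)\ge\gamma$. For a move of length $t$ with both ends in $\Omega$, (2.4.1) gives $(X(\tilde x)-X(x)\mid v)\le10t/\delta$. Apply Theorem 4.1 with $T=10\ell/\delta$. Q.E.D.

The theorem does not identify which iterate is stationary.

In a polyhedral norm, Step 4 is a piecewise linear equation and can be solved exactly. For other convex functions the following substitute is available. Fix $0<\eta\le1$, and find the interval $[(1+\eta)^j,(1+\eta)^{j+1})$, $j\in\mathbb Z$, that contains $1/t$. By convexity, one value of $f$ decides whether a trial step is longer than $t$. Doubling and bisection on $j$ therefore need $O(\log(2+|\log t|/\eta))$ values of $f$. Then draw $u$ uniformly from that interval and take the step $1/u$.

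**4.7. THEOREM.** *Under the hypotheses of Theorem 4.2, let the $c_k$ be independent and uniform on $[\bar c/2,\bar c]$. The exact and modified algorithms can be coupled so that their first $N$ steps coincide with probability at least $1-9N\eta L/\bar c$.*

*Proof.* Fix $x\in S$ and a direction $v$ with $\sigma=-(g(x)\mid v)>\bar c/2$; for other directions neither algorithm moves. The function

$$q(u)=u\big[f(x)-f(x+v/u)\big],\qquad u>0,$$

is concave and nondecreasing, with limit $\sigma$ at infinity. The exact step is $1/u$, where $q(u)=c_k$. On the event that a move is made, $u$ has the subprobability density

$$h(u)=\frac2{\bar c}\,q'(u)\Big(1-\frac{q(u)}\sigma\Big)\qquad\text{where }\bar c/2\le q(u)\le\bar c,$$

and $h=0$ elsewhere. Here $q'$ is the right derivative. Thus $h$ vanishes to the left of some $u_0>0$ and is nonincreasing from $u_0$ on. Since $f$ is $L$-Lipschitz on $S$, we have $u_0q'(u_0)\le q(u_0)+L\le2L$, so that $u_0h(u_0)\le4L/\bar c$.

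The modification replaces $h$ by its average $\bar h$ on each interval of the grid. Each interval has length $\eta$ times its left endpoint. Hence

$$\int|h-\bar h|\,du\le\eta\int u\,|dh(u)|=\eta\Big(2u_0h(u_0)+\int h\,du\Big)\le\frac{9\eta L}{\bar c}.$$

The two transition laws from $x$ thus differ by at most this amount in total variation. Couple them one step at a time. Q.E.D.

*Remark.* The random start, the weighting of the directions and the smallness of the slope are all needed. Take

$$f(x)=|x_1-x_2|+\lambda|x_1+x_2|$$

on $\mathbb R^2$, with $\lambda>0$ small, and a constant slope $0<c\le2\lambda^2$. No coordinate move lowers $f$ at a point of the diagonal, so no theorem on Algorithm 3.2 can hold for every starting point.

Off the diagonal, and while $x_1+x_2>0$, the two possible moves multiply $|x_1-x_2|$ by $(1+u)/(1-u)$, where $u=\lambda-c$ or $u=-\lambda-c$. Algorithm 3.2 makes them with probabilities $(1+u)/2$. The expected change in $\log|x_1-x_2|$ is therefore

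$$2(\lambda^2-c)+O(\lambda^3),$$

which is negative for $c=2\lambda^2$. If the two moves were equally likely, it would be negative for every such $c$.

Whenever this expectation is negative, the strong law of large numbers shows that the successive products of these factors have an almost surely finite sum. A run started close enough to $(1,1)$ then stalls near that point with probability close to one. In this example $L=2$, $\gamma=2\lambda$ and $\bar c=\lambda^2/96$, so the dependence of $\bar c$ on $\gamma$ cannot be improved in order.
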